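# A Short Proof of the Sample Complexity Guarantee for Off-Environment Policy Evaluation

Claude

*Autonomous unpublished manuscript*

**Abstract.** A robot policy can be evaluated before deployment by combining an imperfect simulator with offline data from the real system. Katdare, Jiang and Driggs-Campbell proposed a two-step marginalized importance sampling estimator for this task and stated a finite-sample bound on its error. Their analysis controls the first-step density ratio at every state-action pair, through a Taylor approximation on a discrete space. We give a proof of about one page, based on the observation that only the average error of this ratio over the data is needed. It uses the inequality $\log(1+u)\le u$ and textbook facts about Rademacher averages. The proof holds for every sample size and on general state spaces, and the two steps may share their data. It also removes the distribution-shift factor and the hidden logarithms from the first-step term of the bound.

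## 1 Introduction

Testing a reinforcement learning policy on hardware is expensive, so one would like to predict its return from data already collected. Marginalized importance sampling (MIS) does this by learning the ratio between the policy's occupancy and the data distribution [2, 3]. Katdare, Jiang and Driggs-Campbell [1] use a simulator to factor this ratio. They first learn the ratio $\beta$ of the simulator occupancy to the data distribution. They then insert the estimate $\hat\beta$ into a minimax problem for the remaining factor $w$. Their main theorem [1, Theorem 4.1] bounds the resulting evaluation error.

Two things complicate its proof. (1) *Pointwise control:* the proof bounds $\|\hat\beta-\beta\|_\infty$. To do so, it assumes that the sample is large, replaces a logarithm by its Taylor polynomial, and isolates one atom of the data distribution. The reciprocal mass of that atom remains in the last display of the proof, although the theorem does not contain it. (2) *An auxiliary estimator:* the error is passed to the second step through a population minimizer and a nine-term decomposition.

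Neither is needed. The second step sees $\hat\beta$ only through sample averages against bounded functions, so it suffices to bound the sample average of $|\hat\beta-\beta|$. The usual comparison between an empirical loss and its population version then finishes the proof.

This paper contributes the following. (1) We prove the theorem under its original assumptions, with a smaller and explicit bound (Section 4 and Appendix A.2). (2) Separately, we show that the coefficient of its second-step Rademacher term cannot be improved (Appendix A.1).

## 2 Preliminaries

The simulator and the real environment are Markov decision processes with transition kernels $P_{tr}$ and $P_{te}$. They share the state and action spaces, a reward distribution on $[0,R_{\max}]$, a discount $\gamma\in[0,1)$ and an initial distribution $d_0$. Fix a policy $\pi$, and write $q(s,\pi)=\mathbb E_{a\sim\pi(\cdot|s)}[q(s,a)]$.

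Let $\nu=d^\pi_{P_{tr}}$ be the normalized discounted occupancy of $\pi$ in the simulator. Let $Q=Q^\pi_{P_{te}}$ and $J=J_{P_{te}}(\pi)$ be its Q-function and normalized return in the real environment. For $x=(s,a)$, they satisfy

$$
\mathbb E[r\mid x]=Q(x)-\gamma\,\mathbb E_{s'\sim P_{te}(x)}[Q(s',\pi)],\qquad J=(1-\gamma)\,\mathbb E_{d_0}[Q(s,\pi)].\tag{1}
$$

**Data:** We have $n$ real transitions and $n$ simulator samples. Pair them into i.i.d. copies $z_1,\dots,z_n$ of $z=(x,s',y)$, where $x\sim\mu$, $s'\sim P_{te}(x)$ and, independently, $y\sim\nu$. The first-step ratio is $\beta=d\nu/d\mu$.

We write $\mathbb E_n$ for the sample average and $\mathbb E_z$ for the expectation over a fresh $z$, with learned functions held fixed. Inside either, a state-action function written without an argument is evaluated at $x$. As usual, suprema are taken to be measurable.

**Rademacher Complexity:** For a class $\mathcal H$ of functions of $z$ and independent uniform signs $\sigma_i$, put

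$$
D(\mathcal H)=\sup_{h\in\mathcal H}\big|\mathbb E_n[h]-\mathbb E_z[h]\big|,\qquad
\mathcal R_n(\mathcal H)=\mathbb E_\sigma\sup_{h\in\mathcal H}\Big|\frac2n\sum_{i=1}^n\sigma_ih(z_i)\Big|.
$$

This is the normalization of Bartlett and Mendelson [6], whom [1] cite for their second-step complexity term. Fix $\delta\in(0,1)$ and set $\tau=\sqrt{2\log(2/\delta)/n}$, so that $\tau\ge1/\sqrt n$. We use two standard facts.

*Uniform deviation.* If $|h|\le b$ for all $h\in\mathcal H$, then with probability at least $1-\delta/3$,

$$
D(\mathcal H)\le\mathcal R_n(\mathcal H)+4b\tau.\tag{2}
$$

The same statement holds with $\mathbb E\mathcal R_n(\mathcal H)$ in place of $\mathcal R_n(\mathcal H)$. To check the constant, note that $D-\mathcal R_n$ and $D-\mathbb E\mathcal R_n$ have nonpositive mean by symmetrization [6, 7]. Each changes by at most $6b/n$ when one $z_i$ is replaced. McDiarmid's inequality [8] therefore bounds the failure probability by $e^{-8n\tau^2/9}=(\delta/2)^{16/9}\le\delta/3$.

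*Contraction* [7, Theorem 4.12]. For every uniformly bounded class $\mathcal H$,

$$
\mathcal R_n(\{|h|:h\in\mathcal H\})\le2\,\mathcal R_n(\mathcal H).\tag{3}
$$

## 3 Related Work

### 3.1 Density Ratio Estimation

Two kinds of guarantee for the first step are relevant here. (1) **Supremum norm:** the argument of [1], the only earlier proof of the theorem that we know, follows Katdare, Liu and Driggs-Campbell [5, Theorem 5.1]. (2) **Hellinger distance:** Nguyen, Wainwright and Jordan, who proposed the first-step estimator, showed that its excess risk dominates a squared Hellinger distance [4, Lemma 2]. The first half of our Lemma A.1 reproves their inequality and follows it with Le Cam's classical passage from Hellinger distance to $L^1$. What we add is the transfer of this estimate to the observed sample and its use in place of pointwise control.

### 3.2 Off-Policy Evaluation

(1) **Minimax weight learning:** Uehara, Huang and Jiang [3], building on Liu et al. [2], bound the evaluation error by a minimax loss and analyze that loss by uniform convergence. Like [1], we use their reduction. (2) **Recent analyses:** Li and Jiang [9] give a short analysis of a different, finite-horizon estimator that assigns a weight to each data point. Van der Laan, Syrgkanis and Kallus [10] measure occupancy-ratio error in Hellinger distance for the purpose of model selection.

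## 4 Weight Estimator

We recall the estimator of [1]. It uses three classes $\mathcal F,\mathcal W,\mathcal Q$ of state-action functions.

**Estimate $\beta$:** Put $\ell_f(z)=f(x)-\log f(y)$ and choose

$$
\hat\beta\in\arg\min_{f\in\mathcal F}\mathbb E_n[\ell_f].
$$

**Estimate $w$:** Put $g_{w,q}(z)=w(x)\big(q(x)-\gamma q(s',\pi)\big)$. The ideal loss and its plug-in version are

$$
\begin{aligned}
L(w,q)&=\big|\mathbb E_z[\beta\, g_{w,q}]-(1-\gamma)\mathbb E_{d_0}[q(s,\pi)]\big|,\\
\hat L(w,q)&=\big|\mathbb E_n[\hat\beta\, g_{w,q}]-(1-\gamma)\mathbb E_{d_0}[q(s,\pi)]\big|.
\end{aligned}
$$

**Final estimator:** Choose $\hat w_n\in\arg\min_{w\in\mathcal W}\sup_{q\in\mathcal Q}\hat L(w,q)$, and estimate $J$ by $\mathbb E_\nu[\hat w_n\cdot r]$.

**Sample Complexity Guarantee:** The assumptions are those of [1].

**Assumption 1 (Boundedness).** Functions in $\mathcal F$, $\mathcal W$ and $\mathcal Q$ take values in $[C_{\mathcal F,\min},C_{\mathcal F,\max}]$, $[0,C_{\mathcal W}]$ and $[0,C_{\mathcal Q}]$ respectively, where $C_{\mathcal F,\min}>0$. We write

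$$
C_{\mathcal F}=C_{\mathcal F,\max}+\max(\log C_{\mathcal F,\max},-\log C_{\mathcal F,\min}).
$$

**Assumption 2 (Realizability of $\mathcal F$).** $\beta\in\mathcal F$.

As in [1], $\mathcal R_n(\mathcal F)$ denotes the complexity of $\{\ell_f:f\in\mathcal F\}$, and $\mathcal R_n(\mathcal W,\mathcal Q)$ that of $\{\beta g_{w,q}:w\in\mathcal W,q\in\mathcal Q\}$. Set

$$
C=C_{\mathcal W}C_{\mathcal Q},\qquad \varepsilon=4\,\mathbb E\mathcal R_n(\mathcal F)+C_{\mathcal F}\,\tau .
$$

**Theorem 4.1.** *Suppose that Assumptions 1 and 2 hold and that $Q\in\operatorname{conv}(\mathcal Q)$. For every $n\ge1$, with probability at least $1-\delta$,*

$$
\big|\mathbb E_\nu[\hat w_n\cdot r]-J\big|\le\inf_{w\in\mathcal W}\sup_{q\in\mathcal Q}L(w,q)+16\,C\sqrt\varepsilon+2\,\mathcal R_n(\mathcal W,\mathcal Q).\tag{4}
$$

*The same statement holds with $\mathbb E\mathcal R_n(\mathcal W,\mathcal Q)$ in place of $\mathcal R_n(\mathcal W,\mathcal Q)$.*

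The proof is in Appendix A.2.

**Recovering the original bound:** In our notation, the right-hand side of [1, Theorem 4.1] is

$$
\inf_{w\in\mathcal W}\sup_{q\in\mathcal Q}L(w,q)+2C\cdot\tilde O\Big(\sqrt{\|\beta\|_\infty\,\varepsilon}\Big)+2\,\mathcal R_n(\mathcal W,\mathcal Q)+C\sqrt{\frac{\log(2/\delta)}{2n}}.\tag{5}
$$

Since $\|\beta\|_\infty\ge\mathbb E_z[\beta]=1$, inequality (4) implies this bound, with $\tilde O(t)$ equal to $8t$.

The statement in [1] does not spell out the normalization of $\mathcal R_n$. If $1/n$ is used instead of $2/n$, the term $2\mathcal R_n(\mathcal W,\mathcal Q)$ reads $4\mathcal R_n(\mathcal W,\mathcal Q)$, as in the last display of the proof in [1]. Appendix A.1 shows that no smaller coefficient is valid in either convention.

**Variants of the first step:** The proof uses only that $\hat\beta\in\mathcal F$ and

$$
\mathbb E_n[\ell_{\hat\beta}]\le\mathbb E_n[\ell_\beta]+\varepsilon.\tag{6}
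$$

It therefore also covers the minimizer of $\mathbb E_n[\ell_f]+\frac\lambda2I(f)^2$ for any regularizer $I$, after enlarging $\varepsilon$ to $\frac\lambda2I(\beta)^2$ if necessary. If $\hat\beta$ is fitted on a separate sample of size $n$, the first application of (2) below is made to that sample and nothing else changes.

## 5 Limitations

(1) When the Rademacher complexities are of order $n^{-1/2}$, the statistical terms in both (4) and (5) are of order $n^{-1/4}$. The $n^{-1/2}$ rate mentioned after the theorem in [1] does not follow from either bound, and we do not claim it. (2) Distribution shift still affects (4) through $C_{\mathcal F}$ and the complexities. (3) As in the inequality of [1], the expectation over $d_0$ and the final expectation $\mathbb E_\nu[\hat w_n\cdot r]$ are treated as exact. Both can be approximated in the simulator without further real data.

## 6 Conclusion and Future Work

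The guarantee for two-step off-environment evaluation follows from an in-sample $L^1$ bound on the first-step ratio and one comparison of losses. A natural next question is whether a localized version of the argument gives faster rates with a similarly short proof.

## References

[1] P. Katdare, N. Jiang and K. Driggs-Campbell. Marginalized importance sampling for off-environment policy evaluation. *Conference on Robot Learning*, PMLR 229:3778–3788, 2023. arXiv:2309.01807.

[2] Q. Liu, L. Li, Z. Tang and D. Zhou. Breaking the curse of horizon: Infinite-horizon off-policy estimation. *NeurIPS*, 2018.

[3] M. Uehara, J. Huang and N. Jiang. Minimax weight and Q-function learning for off-policy evaluation. *ICML*, 2020. arXiv:1910.12809.

[4] X. Nguyen, M. J. Wainwright and M. I. Jordan. Estimating divergence functionals and the likelihood ratio by convex risk minimization. *IEEE Transactions on Information Theory*, 2010. Numbering as in arXiv:0809.0853.

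[5] P. Katdare, S. Liu and K. Driggs-Campbell. Off environment evaluation using convex risk minimization. *ICRA*, 2022. arXiv:2112.11532.

[6] P. L. Bartlett and S. Mendelson. Rademacher and Gaussian complexities: Risk bounds and structural results. *JMLR*, 3:463–482, 2002. Conference version in *COLT*, 2001.

[7] M. Ledoux and M. Talagrand. *Probability in Banach Spaces*. Springer, 1991.

[8] C. McDiarmid. On the method of bounded differences. *Surveys in Combinatorics*, 1989.

[9] X. Li and N. Jiang. Q-MMR: Off-policy evaluation via recursive reweighting and moment matching. arXiv:2605.06474, 2026.

[10] L. van der Laan, V. Syrgkanis and N. Kallus. Model selection for off-policy evaluation via Bellman tournaments. arXiv:2610.35748, 2026.

## A Appendix

### A.1 Case Study: The Rademacher Coefficient

This example shows that the coefficient $2$ of $\mathcal R_n(\mathcal W,\mathcal Q)$ in (4) and (5) is optimal. It is not used in the proof of the theorem.

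Take $n^2$ states, one action, $\gamma=0$, $r\equiv1$ and $d_0=\mu$ uniform. Then $\nu=\mu$, $\beta=Q=1$ and $J=1$. Fix $\delta$ and $c\in(1/2,1)$, and let

$$
\mathcal F=\{1\},\qquad \mathcal W=\mathcal Q=\{1\}\cup\{c\mathbf 1_S:|S|\le n\}.
$$

The assumptions hold with $C=C_{\mathcal F}=1$. Moreover, $\inf_w\sup_qL(w,q)=0$ and $\varepsilon=O(n^{-1/2})$.

Let $T$ be the set of states in the real sample. Since $\hat L(w,q)=|\mathbb E_n[wq]-\mathbb E_z[q]|$, we have

$$
\hat L(1,c\mathbf 1_T)\ge c(1-1/n),\qquad \sup_q\hat L(c\mathbf 1_T,q)\le\max\{1-c,\;c^2,\;1/n\}.
$$

For large $n$, it follows that $\hat w_n\ne1$ on every sample. The evaluation error is then at least $1-1/n$.

On the other hand, each product $wq$ is uniformly within $c/2$ of a constant in $[0,1]$. Hence $\mathcal R_n(\mathcal W,\mathcal Q)\le c+2/\sqrt n$. Letting $n\to\infty$, any valid coefficient $\kappa$ must satisfy $\kappa c\ge1$. Letting $c\downarrow1/2$ gives $\kappa\ge2$.

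### A.2 Proof of Theorem 4.1

We begin with the average error of $\hat\beta$ on the data.

**Lemma A.1.** *Under Assumptions 1 and 2, with probability at least $1-2\delta/3$,*

$$
\mathbb E_n|\hat\beta-\beta|\le6\sqrt\varepsilon+17\varepsilon.
$$

*Proof.* **Population error:** Since $|\ell_f|\le C_{\mathcal F}$, inequality (2) gives $D(\{\ell_f\})\le4\varepsilon$ with probability at least $1-\delta/3$. On this event, (6) gives $\mathbb E_z[\ell_{\hat\beta}-\ell_\beta]\le9\varepsilon$.

Write $\hat\beta=\beta(1+u)^2$ with $u>-1$. Using $d\nu=\beta\,d\mu$ and $\log(1+u)\le u$, we get

$$
9\varepsilon\ \ge\ \mathbb E_z[\ell_{\hat\beta}-\ell_\beta]=\mathbb E_\nu\big[u^2+2u-2\log(1+u)\big]\ \ge\ \mathbb E_\nu[u^2].
$$

By Cauchy–Schwarz,

$$
\mathbb E_z|\hat\beta-\beta|=\mathbb E_\nu|2u+u^2|\le6\sqrt\varepsilon+9\varepsilon.\tag{7}
$$

**Transfer to the sample:** For $f\in\mathcal F$, write

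$$
f(x)-\beta(x)=\mathbb E_{y\sim\nu}[\ell_f(z)]+\mathbb E_\nu[\log f]-\beta(x).
$$

As $f$ varies, the first term has expected complexity at most $\mathbb E\mathcal R_n(\mathcal F)$, by Jensen's inequality in $y_1,\dots,y_n$. The second term does not depend on $x$, and the third does not depend on $f$. Since $\mathbb E_\sigma|\sum_i\sigma_ia_i|\le\sqrt n\max_i|a_i|$, these two together contribute at most

$$
\frac{2}{\sqrt n}\Big(\sup_{f\in\mathcal F}\|\log f\|_\infty+\|\beta\|_\infty\Big)\le2C_{\mathcal F}\tau.
$$

Thus (3) and (2) give, with probability at least $1-\delta/3$,

$$
D(\{|f-\beta|:f\in\mathcal F\})\le2\big(\mathbb E\mathcal R_n(\mathcal F)+2C_{\mathcal F}\tau\big)+4C_{\mathcal F}\tau\le8\varepsilon.\tag{8}
$$

As $\hat\beta\in\mathcal F$, adding (7) and (8) proves the lemma. $\square$

*Proof of Theorem 4.1.* Put $M(w)=\sup_{q\in\mathcal Q}L(w,q)$. By (1) and $d\nu=\beta\,d\mu$, the evaluation error of any $w\in\mathcal W$ equals $L(w,Q)$. Since $L(w,\cdot)$ is convex and $Q\in\operatorname{conv}(\mathcal Q)$,

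$$
\big|\mathbb E_\nu[\hat w_n\cdot r]-J\big|=L(\hat w_n,Q)\le M(\hat w_n).
$$

Because $|g_{w,q}|\le C$, the triangle inequality gives, for all $w\in\mathcal W$ and $q\in\mathcal Q$,

$$
|\hat L(w,q)-L(w,q)|\le\Delta:=C\,\mathbb E_n|\hat\beta-\beta|+D(\{\beta g_{w,q}\}).
$$

As $\hat w_n$ minimizes $\sup_q\hat L(\cdot,q)$, it follows that $M(\hat w_n)\le\inf_wM(w)+2\Delta$.

Apply either version of (2) with $b=CC_{\mathcal F}$. With probability at least $1-\delta/3$, it gives $D(\{\beta g_{w,q}\})\le\mathcal R_n(\mathcal W,\mathcal Q)+4C\varepsilon$. Together with Lemma A.1, this shows that with probability at least $1-\delta$,

$$
M(\hat w_n)\le\inf_wM(w)+2\,\mathcal R_n(\mathcal W,\mathcal Q)+C\big(12\sqrt\varepsilon+42\varepsilon\big).
$$

If $\sqrt\varepsilon\le1/16$, the last term is at most $16C\sqrt\varepsilon$, which proves (4).

If $\sqrt\varepsilon>1/16$, then (4) holds on every sample. Indeed, $|g_{w,q}-g_{w',q}|\le C$ for all $w,w'\in\mathcal W$, and $\mathbb E_z[\beta]=1$. Therefore

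$$
M(\hat w_n)\le\inf_wM(w)+C\le\inf_wM(w)+16C\sqrt\varepsilon.\qquad\square
$$
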